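# Constantly Many Layers Evaluate Random Nested Expressions of Any Depth When Few Errors Propagate

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a nested Boolean expression is NC¹-complete, which is the usual reason to expect that a Transformer with a fixed number of layers cannot do it in one pass. Benchmarks, however, use random expressions. We consider any tree of operations on a fixed finite set, with independent random leaves. Its *fragility* is the largest expected number of intermediate results whose corruption can change the value of a subexpression. We prove that trees of polylogarithmic fragility, whatever their depth, are evaluated by threshold circuits of constant depth and polynomial size that are given the distribution of each subexpression. The circuits never return a wrong value, and give up with probability below any inverse polynomial.

Boolean expressions whose connectives are chosen by fair coins qualify, for every shape and every choice of atoms. Consequently, for fixed $\varepsilon,A>0$ and each context length $n$, some decoder with $O(1)$ layers and $O(n^\varepsilon)$ parameters simplifies such four-variable expressions at every depth, with error at most $n^{-A}$. For any other bias of the coin, no such guarantee holds for all shapes and placements of negations unless TC⁰ = NC¹. These results concern the existence of weights, not their training.

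## 1 Introduction

The study *Depth Extrapolation of Decoders Trained on Nested Structures* [DE] finds that decoders trained to simplify shallow Boolean expressions fail on deeper ones. It asks whether the architecture or the training is responsible. For balanced parentheses it clears the architecture, by constructing a model that works at every depth that fits in the context. It leaves open whether a construction exists for Boolean logic.

Complexity theory suggests that none does. Formula evaluation is complete for NC¹ (Buss, 1987). Decoders with constantly many layers, logarithmic precision and polynomial width lie in TC⁰, the class of constant-depth, polynomial-size threshold circuits (Merrill and Sabharwal, 2023; Svete et al., 2026). This gap is a standard argument for chains of thought (Feng et al., 2023) and for looping. For example, Jerad et al. (2026) evaluate formulas of length $n$ with $O(\log n)$ looped layers. But the argument concerns worst-case inputs, and the experiments sample theirs. We ask: *when can a fixed number of layers evaluate random nested expressions of unbounded depth?*

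Average-case speedups are known in related settings. Machta et al. (2011) observe that random circuits whose values saturate can be evaluated quickly. Moitra, Mossel and Sandon (2020) perform inference on broadcast trees in TC⁰, by combining majority votes with a table for the top levels. Fournier et al. (2023) reduce homogeneous algebraic formulas of degree $d$ to depth $O(\log d)$, which would leave order $\log\log n$ layers for an approximation of polylogarithmic degree.

Section 2 explains why the benchmark of [DE] is not solved by ignoring its deep part. Section 3 states our main theorem: constant circuit depth suffices for every finite-valued tree computation of polylogarithmic fragility with independent leaves and known distributions. Section 4 applies it to construct a Boolean simplifier that works at every depth. It also shows that the fair coin of [DE] is the only bias for which a result of this generality can hold, unless TC⁰ = NC¹. Proofs are in the Appendix.

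## 2 Random Boolean expressions have a shortcut. Does it reach the held-out cases?

### 2.1 Data generation

A *template* is a string generated by
$$\varphi::=\text{atom}\ \mid\ \neg\,\text{atom}\ \mid\ (\varphi\,\square\,\varphi)\ \mid\ \neg(\varphi\,\square\,\varphi),$$
with atoms `true`, `false`, `p0`, …, `p3`. Its *$\rho$-filling* replaces each $\square$ independently by $\wedge$ with probability $\rho$, and by $\vee$ otherwise. The filling is *fair* if $\rho=1/2$. For each truth table we fix one shortest expression, its *simplified form*.

Written with full parentheses, the data of [DE] are fair fillings of random templates. The out-of-sample test there conditions on the simplified form belonging to a held-out set. The reported accuracy on this test is 9% at the training depth 3, and about 1% at depth 6.

### 2.2 Reading only the outer levels

Consider a complete tree of depth $q$ with uniformly random literals and fair connectives, and fix an assignment of the variables. Let $\delta_k$ be the probability that two such expressions disagree, if they share their outer $k$ levels of connectives and are otherwise independent. Then
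$$\delta_0=\tfrac12,\qquad \delta_{k+1}=\delta_k-\tfrac12\delta_k^2,\qquad\text{so}\quad \delta_k\sim 2/k .$$
This recursion is known from the study of and/or trees (Fournier, Gardy and Genitrini, 2009; Broutin and Mailler, 2018). The best predictor that reads only $k$ levels errs with probability between $\delta_k/2$ and $\delta_k$.

The same works show that the expression is non-constant with probability $O(1/q)$. So the error of the shortcut is at least of the order of the total mass of all non-constant forms, and the shortcut guarantees nothing on a held-out set of them. We need a far smaller error, and for that every level must be used.

## 3 Evaluating nested structures in constant depth

### 3.1 Notations and problem setting

Fix a finite set $\Sigma$ with at least two elements. A *tree model* consists of a full binary tree, an operation $g_v:\Sigma^2\to\Sigma$ at each internal node, and independent random leaf values with rational laws. We write $x_v$ for the value of node $v$ and $\pi_v$ for its law. We write $u\preceq v$ if $u$ lies in the subtree of $v$, which includes $v$ itself. Random operations are covered by enlarging $\Sigma$ and storing the name of the operation in an extra leaf.

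A node $u\preceq v$ is *pivotal* for $v$ if overwriting $x_u$ by some value, and recomputing its ancestors, can change $x_v$. Let $\theta(u,v)$ be the probability of this event. The *fragility* of the model is
$$B=\max_v\sum_{u\preceq v}\theta(u,v).$$
It counts the steps of an inside-out evaluation at which a single slip can matter.

Circuit families are non-uniform, and logarithms are in base 2.

### 3.2 Low fragility removes the dependence on depth

**Theorem 3.1.** *Fix $\Sigma$ and an integer $C\ge1$. There is a family of threshold circuits of constant depth and polynomial size with the following property. The $n$-th circuit reads a tree model together with all the laws $\pi_v$, described in at most $n$ bits, and reads the leaf values.*

- ***Soundness.** On every such input it returns either the correct values of all nodes or "fail".*
- ***Accuracy.** If $B\le(\log n)^C$, it returns "fail" with probability at most $2^{-(\log n)^C}$ over the leaf values.*

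No assumption is made on the shape or depth of the tree, or on the algebraic properties of the operations.

**Mechanism.** The proof borrows the pattern of numerical continuation followed by Newton refinement. The circuit begins with every leaf hidden, where the conditional law of $x_v$ is $\pi_v$. Each stage releases all but a $(\log n)^{-1/6}$ fraction of the hidden leaves and updates the conditional laws at all nodes in parallel. The update is close to a polynomial of degree $(\log n)^{1/3}$, and low fragility lets us sample its terms. Orthogonality, as in the decomposition of Efron and Stein (1981), keeps inherited errors from growing exponentially in the degree.

After constantly many stages, the leaves still hidden rarely matter. A second procedure then raises the error probability to the power $\frac12(\log n)^{1/3}$ in each round.

**Stationary generators.** Take a complete tree of depth $q$. Draw its operations independently from a fixed rational distribution, and its leaves from a rational law that one level preserves. Let $\mathbf M$ be the matrix indexed by ordered pairs of distinct values, whose $((\sigma,\sigma'),(\tau,\tau'))$ entry is the expected number of argument positions at which inputs $\sigma,\sigma'$ give outputs $\tau,\tau'$. Then $B=O(\sum_{\ell\le q}\|\mathbf M^\ell\|)$. The theorem therefore applies whenever $\mathbf M$ has spectral radius at most 1, including the critical value 1.

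**Decoders.** For a fixed tree model, the circuit can be run by a constant-layer decoder of polynomial width. One-hot positional embeddings give each token its own slot, and a uniform attention head copies all slots to the last position. Feed-forward layers then simulate the gates. Section 4 obtains a much smaller decoder for Boolean expressions.

**Scaling.** Allowing any fragility bound $(\log n)^{\omega(1)}$ would have a strong worst-case consequence. A product of $m$ uniform elements of $S_5$ has fragility below $2m$. Computing such products is NC¹-complete (Barrington, 1989), and the worst case reduces to the uniform case (Kilian, 1988). So all of NC¹ would have threshold circuits of one fixed depth and size $2^{m^{o(1)}}$ on inputs of length $m$. No such circuits are known.

## 4 Simplification of Boolean expressions with a decoder

### 4.1 One decoder for all depths

In a fair filling, an error crosses each connective with probability exactly $1/2$. A node has at most $\min(2^\ell,n)$ descendants at distance $\ell$, so the fragility is $O(\log n)$ for every template. The laws $\pi_v$ satisfy a linear recursion, so the circuit can compute them itself.

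**Proposition 4.1.** *For every $C$ there are threshold circuits of constant depth and polynomial size that read an expression of at most $n$ tokens and return its truth table or "fail". For every template, they fail on its fair filling with probability at most $2^{-(\log n)^C}$.*

By a *decoder* we mean a token embedding followed by residual blocks of causal multi-head softmax attention and ReLU feed-forward layers. It has no normalization and decodes greedily.

**Theorem 4.2** (Single-pass simplification). *For all $\varepsilon,A>0$ there is an $L$ such that, for every $n$, some decoder with $L$ blocks, $O(n^\varepsilon)$ parameters and $O(\log n)$-bit precision has the following property. For every template of at most $n$ tokens, with probability at least $1-n^{-A}$ over its fair filling $\varphi$, the decoder continues the prompt* `<start>` $\varphi$ `=` *with the simplified form of $\varphi$ followed by* `<end>`.

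The decoder writes no intermediate tokens. Like the parenthesis model of [DE], its weights depend on the context length and not on the depth of the input.

**Held-out forms.** The guarantee holds under every distribution of templates. After conditioning on any event of probability at least $n^{-a}$, the error is at most $n^{a-A}$. With $A>a$, this covers any split by depth or by simplified form whose test part has mass at least $n^{-a}$.

### 4.2 Any bias restores hardness

**Theorem 4.3.** *Fix $\rho\in[0,1]$ with $\rho\ne1/2$. Suppose that threshold circuits of constant depth and polynomial size compute, for every variable-free template, the value of its $\rho$-filling with probability at least $2/3$. Then non-uniform* TC⁰ *equals non-uniform* NC¹.

The decoders of Theorem 4.2 lie in TC⁰. So if the two classes differ, that theorem holds for $\rho$-fillings exactly when $\rho=1/2$. The proof uses amplification in the style of von Neumann (1956) and Valiant (1984). Its hard templates contain internal negations.

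## 5 Discussion

Nesting depth alone does not measure the serial difficulty of a random expression. On the Boolean benchmark of [DE], constantly many layers suffice at all depths, even on rare held-out forms. The NC¹-completeness of formula evaluation therefore does not explain failures on that benchmark. A tree model meant to require a growing number of layers, at polynomial width, must have superpolylogarithmic fragility.

Our results are asymptotic and their constants are large. They do not determine the capacity of the eight-layer model of [DE], and they do not show that gradient descent can find our weights. Three further questions remain. Can the width in Theorem 4.2 be polylogarithmic? Is counting necessary, or would AC⁰ circuits do? Can fragility be replaced by average sensitivity to the leaves alone?

## Appendix

### A.1 Tools and conventions

"Circuit" means a threshold circuit of constant depth and size $n^{O(1)}$. Circuits may use random coins, which we remove at the end. We use three published facts.

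- **(F1)** Circuits can count, sort, compare rationals, and add or multiply polynomially many rationals (Chandra et al., 1984; Hesse et al., 2002). In particular, they can find the ancestor relation of a parenthesized tree and extract a marked part of it.
- **(F2)** Every problem in nondeterministic logarithmic space, restricted to inputs of length $(\log n)^{O(1)}$, has constant-depth circuits of size $n^{O(1)}$ (Nepomnjaščiĭ, 1970; see Allender et al., 2008).
- **(F3)** A parenthesized tree of operations on a fixed finite set can be evaluated in logarithmic space (Lohrey, 2001).

Together they show that a circuit can evaluate any marked part of the tree that has polylogarithmic size.

We may assume that $n$ is a large power of two, since finitely many sizes can be handled by tables. Enlarge $B$ to its upper bound and set
$$\lambda=\log n,\qquad B=\lambda^C,\qquad s=\lambda^{C+2},\qquad h=2B^2s,\qquad D=\lfloor\lambda^{1/3}\rfloor .$$

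**Locality.** Each node owns its own independent coins. A random variable attached to $v$ is *local* if it depends only on the leaf values and coins in the subtree of $v$. An *antichain* is a set of nodes with pairwise disjoint subtrees. Local variables on an antichain are independent.

**Multilinear evaluation.** Identify $\Sigma$ with the standard basis of $\mathbb R^\Sigma$ and extend each $g_v$ bilinearly. Then $\|g_v(\alpha,\gamma)\|_1\le\|\alpha\|_1\|\gamma\|_1$. The coordinate sum of $g_v(\alpha,\gamma)$ is the product of the coordinate sums of $\alpha$ and $\gamma$.

Let $W$ be a nonempty antichain under $v$, and consider the union of the paths from $W$ to $v$. The *side nodes* $\partial W$ are the nodes outside this union whose parent is in it but not in $W$. Thus $W\cup\partial W$ is an antichain. We write
$$[W;\alpha,\gamma]_v$$
for the vector obtained at $v$ by placing $\alpha_w$ at each $w\in W$, placing $\gamma_w$ at each $w\in\partial W$, and evaluating upward. We set $\partial\emptyset=\{v\}$, so that $[\emptyset;\alpha,\gamma]_v=\gamma_v$.

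**Live antichains.** Let $y$ assign an element of $\Sigma$ to every node, not necessarily consistently with the operations. Say that $u$ is *$y$-pivotal* for $v$ if the map $\sigma\mapsto[\{u\};\sigma,y]_v$ is non-constant on $\Sigma$. For $y=x$ this is the notion of Section 3.1. If the map of a path is non-constant, so is the map of each subpath.

A singleton is *$y$-live* for $v$ if its element is $y$-pivotal for $v$. A larger antichain, with lowest common ancestor $a$, is $y$-live for $v$ if $a$ is $y$-pivotal for $v$ and its two parts are $y$-live for the respective children of $a$. Liveness of $W$ depends only on the values of $y$ on $\partial W$.

The linear extension of a constant map sends vectors of coordinate sum zero to zero. Hence, if every $\alpha_w$ has coordinate sum zero,
$$\big\|[W;\alpha,y]_v\big\|_1\le\mathbf 1\{W\text{ is }y\text{-live for }v\}\prod_{w\in W}\|\alpha_w\|_1 .\tag{1}$$

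### A.2 Proof of Theorem 3.1

We first reduce to polylogarithmic height.

**Lemma A.1.** *Replace every node $u$ at distance $h$ below $v$ by a leaf holding a fresh sample from $\pi_u$. This changes $x_v$ with probability at most $2^{-s}$. The resulting model on the subtree of $v$ has the same laws and fragility at most $B$.*

*Proof.* For $u\preceq a\preceq v$ we have $\theta(u,v)\le\theta(u,a)\theta(a,v)$, because the maps of the two subpaths are independent and must both be non-constant. With $\ell=2B^2$, every node $v$ therefore satisfies
$$(\ell+1)\sum_{\substack{u\preceq v\\ \operatorname{dist}(u,v)=\ell}}\theta(u,v)\le\sum_{u\preceq a\preceq v}\theta(u,a)\theta(a,v)\le B^2 .$$
So the sum at distance $\ell$ is at most $1/2$. By submultiplicativity, the sum at distance $h=s\ell$ is at most $2^{-s}$.

Make the replacements one at a time. Each preserves the joint law of the values at the remaining nodes, and changes $x_v$ with probability at most $\theta(u,v)$. ∎

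In Lemmas A.2 to A.5 the tree has height at most $h$. Call a random assignment $y$ *typical* if each $y_v$ is local and its law is within total variation distance $1/(4B)$ of $\pi_v$. In particular, $x$ is typical.

**Lemma A.2** (Counting). *If $y$ is typical, then for every $v$ and $t\ge1$, the expected number of antichains of size $t$ that are $y$-live for $v$ is at most $(16B^2)^t$.*

*Proof.* Let $B_y$ be the maximum over $v$ of the expected number of nodes that are $y$-pivotal for $v$. The side values of a path are independent, so $B_y$ depends only on the marginal laws. We may therefore compute with independent pairs $(x'_w,y'_w)$ that have the marginals of $x_w$ and $y_w$ and differ with probability at most $1/(4B)$.

Suppose $u$ is $y'$-pivotal for $v$. If $x'=y'$ at all side nodes, then $u$ is also $x'$-pivotal for $v$. Otherwise, let $a$ be the highest node of the path whose side child has $x'\ne y'$, and let $c$ be the child of $a$ on the path. Then $a$ is $x'$-pivotal for $v$, the sibling of $c$ has $x'\ne y'$, and $u$ is $y'$-pivotal for $c$. These three events are independent. Summing over $a$, $c$ and $u$ gives
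$$B_y\le B+B\cdot2\cdot\frac1{4B}\cdot B_y,$$
so $B_y\le2B$.

Let $Z_t$ be the maximum over $v$ of the expectation in the lemma. The three conditions in the recursive definition of liveness are independent. Thus $Z_1\le2B$ and $Z_t\le2B\sum_{0<i<t}Z_iZ_{t-i}$. By the Catalan recursion, $Z_t\le4^{t-1}(2B)^{2t-1}\le(16B^2)^t$. ∎

**Lemma A.3** (Listing). *A circuit that reads $y$ on the subtree of $v$ can either abort or list all antichains of size at most $D$ that are $y$-live for $v$. The list has at most $n^{1/4}$ entries. If $y$ is typical, the circuit aborts with probability at most $n2^{-s}$.*

*Proof.* Let $J$ be the set of nodes $u\preceq v$ whose path to $v$ can be split, by deleting fewer than $D$ edges, into pieces with non-constant maps. Membership in $J$ is decidable in nondeterministic logarithmic space from the description of the path, which has length $O(h)$. So a circuit computes $J$ by (F2).

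Every live antichain of size at most $D$ lies in $J$: on each of its paths, delete the edges entering the branching nodes. The circuit aborts if $|J|>2^{\sqrt\lambda}$. Otherwise it tests every subset of $J$ of size at most $D$. There are at most $(2^{\sqrt\lambda}+1)^D\le n^{1/4}$ such subsets.

To bound the probability of aborting, fix a node $a$. Consider the nodes that are $y$-pivotal for $a$, and let $k$ be the number of minimal ones. Any $s$ of these minimal nodes form an antichain that is live for $a$. By Lemma A.2 and Markov's inequality,
$$\mathbb P[k\ge32B^2s]\le(16B^2)^s\Big/\binom{32B^2s}{s}\le2^{-s}.$$
So with probability at least $1-n2^{-s}$, every node has at most $Q=32B^2s(h+1)$ nodes that are $y$-pivotal for it. In that case
$$|J|\le Q\sum_{i<D}(2Q)^i\le(2Q)^D=2^{O(\lambda^{1/3}\log\lambda)}\le2^{\sqrt\lambda}.\qquad∎$$

The next lemma is the main step.

**Lemma A.4** (Continuation). *For every constant $K$, a circuit computes local values $y_v\in\Sigma$ with $\mathbb P[y_v\ne x_v]\le\lambda^{-K}$ for all $v$.*

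*Proof.* Let $\beta$ be a power of two in $[\lambda^{-1/6},2\lambda^{-1/6}]$. At stage 0 every leaf is hidden. At each later stage, each hidden leaf uses its own coins to stay hidden with probability $\beta$, and is released otherwise.

Let $\mathcal F_j$ be generated by the coins used, and the leaf values released, up to stage $j$. Put $\mu^j_v=\mathbb E[x_v\mid\mathcal F_j]$. This is the multilinear evaluation of the tree with $x_u$ at released leaves and $\pi_u$ at hidden leaves.

The circuit maintains local, $\mathcal F_j$-measurable approximations $\tilde\mu^j_v$. They lie in the grid of probability vectors whose entries are multiples of $1/n$. This grid has polynomial size, so a circuit can find the nearest grid point in Euclidean distance. Let
$$\epsilon_j=\max_v\mathbb E\|\tilde\mu_v^j-\mu^j_v\|_1^2,\qquad m=Dh .$$
Rounding $\pi_v$ gives $\epsilon_0=O(n^{-2})$. We show that if $16B^2m\epsilon_j\le1/2$, one more circuit achieves
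$$\epsilon_{j+1}=O\big(B^2m\,\epsilon_j+e^{-\beta D}+n^{-1/3}\big).\tag{2}$$

Write $\mu=\mu^j$, $\tilde\mu=\tilde\mu^j$ and $d=\tilde\mu-\mu$. Let $H$ be the set of leaves under $v$ that are hidden at stage $j$, and let $N\subseteq H$ be those released at stage $j+1$. Put $\xi_u=x_u-\pi_u$. By multilinearity,
$$x_v=\sum_{S\subseteq H}[S;\xi,\mu]_v,\qquad \mu^{j+1}_v=\sum_{S\subseteq N}[S;\xi,\mu]_v .$$
The circuit will estimate
$$P_v=\sum_{S\subseteq N,\ |S|\le D}[S;\xi,\tilde\mu]_v .$$

**Truncation.** Given $\mathcal F_j$ and $N$, the vectors $\xi_u$ for $u\in H$ are independent and centered. Terms with different $S$ are therefore orthogonal. In particular,
$$\mathbb E\sum_{S\subseteq H}\|[S;\xi,\mu]_v\|_2^2=\mathbb E\|x_v\|_2^2=1 .$$
A set $S\subseteq H$ lies in $N$ with probability $(1-\beta)^{|S|}$, independently of the leaf values. Hence
$$\mathbb E\|P_v-\mu_v^{j+1}\|_2^2\le e^{-\beta D}+\mathbb E\sum_{S\subseteq H,\ |S|\le D}\big\|[S;\xi,\tilde\mu]_v-[S;\xi,\mu]_v\big\|_2^2 .\tag{3}$$

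**Inherited error.** Expand $\tilde\mu=\mu+d$ at the side nodes of $S$. The difference in (3) becomes $\sum_{\emptyset\ne W\subseteq\partial S}T(S,W)$, where $T(S,W)$ is the evaluation with $\xi$ on $S$, $d$ on $W$, and $\mu$ on $\partial S\setminus W$. Since $|\partial S|\le m$,
$$\sum_{\emptyset\ne W\subseteq\partial S}m^{-|W|}\le(1+1/m)^m-1<2 .$$
Cauchy–Schwarz then gives
$$\Big\|\sum_WT(S,W)\Big\|_2^2\le2\sum_Wm^{|W|}\|T(S,W)\|_2^2 .$$

Now fix a nonempty antichain $W$ and sum over $S$ first. Consider $[W;d,x]_v$, which has the true values at its side nodes. Expand it using $x_u=\pi_u+\xi_u$ at the hidden leaves outside the subtrees of $W$. The resulting terms are orthogonal given $\mathcal F_j$. When $W\subseteq\partial S$, the term indexed by $S$ is exactly $T(S,W)$. Therefore
$$\mathbb E\sum_{S\subseteq H:\ W\subseteq\partial S}\|T(S,W)\|_2^2\le\mathbb E\|[W;d,x]_v\|_2^2\le\mathbb P[W\text{ is }x\text{-live for }v]\ \epsilon_j^{|W|}.$$
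The last step uses (1), since each $d_w$ has coordinate sum zero, and the independence of local variables on $W\cup\partial W$. By Lemma A.2, the second term of (3) is at most
$$2\sum_{t\ge1}(16B^2m\epsilon_j)^t\le64B^2m\epsilon_j .$$

**Sampling.** Let each node $w$ draw $y_w$ from $\tilde\mu_w$ with fresh coins. The law of $y_w$ is $\mathbb E\tilde\mu_w$, which is within $\sqrt{\epsilon_j}\le1/(4B)$ of $\mathbb E\mu_w=\pi_w$. So $y$ is typical. Put
$$Y=\sum_{S\subseteq N,\ |S|\le D}[S;\xi,y]_v .$$
By multilinearity, the mean of $Y$ over these fresh coins is $P_v$.

By (1), only the empty set and the $y$-live sets contribute to $Y$, and Lemma A.3 lists the latter. To compute one term, expand each $\xi_u$ in the standard basis. This gives at most $|\Sigma|^D\le n$ evaluations of trees of size $O(m)$, each weighted by a product of rationals. So a circuit computes $Y$ unless the listing aborts.

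Each term has norm at most $2^D$, and there are at most $(n+1)^D$ terms in all. Since $s\ge\lambda^3$,
$$\mathbb E\|Y\|_2^2\le4^D(n^{1/4}+1)^2+n2^{-s}(2n+2)^{2D}\le n^{2/3}.$$
The average $\bar Y$ of $n$ conditionally independent samples thus satisfies $\mathbb E\|\bar Y-P_v\|_2^2\le n^{-1/3}$.

Let $\tilde\mu^{j+1}_v$ be the grid point nearest to $\bar Y$. If one of the $n$ listings at $v$ aborts, which has probability at most $n^22^{-s}$, use a fixed grid point instead. The result is local. When no listing aborts,
$$\|\tilde\mu_v^{j+1}-\mu_v^{j+1}\|_2\le2\|\bar Y-\mu_v^{j+1}\|_2+|\Sigma|/n .$$
Together with the bounds on (3), this proves (2).

**Conclusion.** We have $B^2m=\lambda^{O(1)}$ and $\beta D\ge\lambda^{1/6}/2$. By induction, (2) applies for any constant number $j$ of stages and gives $\epsilon_j\le\lambda^{O(1)}\exp(-\lambda^{1/6}/2)$.

Finally, draw $y_v$ from $\tilde\mu^j_v$. A draw from the exact vector $\mu^j_v$ amounts to resampling the hidden leaves. Each leaf is hidden with probability $\beta^j$, independently of all leaf values. Resampling these leaves one at a time shows that $x_v$ changes with probability at most $\beta^jB$. Hence
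$$\mathbb P[y_v\ne x_v]\le\beta^jB+\sqrt{\epsilon_j},$$
which is at most $\lambda^{-K}$ for a large enough constant $j$. ∎

**Lemma A.5** (Correction). *Suppose $y$ is local and $\mathbb P[y_v\ne x_v]\le\delta\le(48B^2)^{-2}$ for all $v$. Then a circuit computes a local $y'$ with $\mathbb P[y'_v\ne x_v]\le\delta^{D/2}+n2^{-s}$ for all $v$.*

*Proof.* At a node $v$ with children $a,c$, define the residual $r_v=g_v(y_a,y_c)-y_v$. At a leaf, define $r_v=x_v-y_v$. Each residual is local, has coordinate sum zero, and is nonzero with probability at most $3\delta$.

The errors $z_v=x_v-y_v$ satisfy $z_v=r_v$ at leaves, and elsewhere
$$z_v=r_v+g_v(z_a,y_c)+g_v(y_a,z_c)+g_v(z_a,z_c).$$
Unrolling this recursion gives the exact identity
$$x_v=\sum_W[W;r,y]_v,$$
where $W$ ranges over all antichains under $v$, including the empty one.

The assignment $y$ is typical. By (1) and Lemma A.3, a circuit computes the part of this sum with $|W|\le D$, unless the listing aborts. Let $y'_v$ be that partial sum if it was computed and belongs to $\Sigma$, and let $y'_v=y_v$ otherwise.

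An omitted term is nonzero only if $W$ is live and all its residuals are nonzero. By independence and Lemma A.2, some omitted term is nonzero with probability at most
$$\sum_{t>D}(48B^2\delta)^t\le\sum_{t>D}\delta^{t/2}\le\delta^{D/2}.\qquad∎$$

*Proof of Theorem 3.1.* Treat the subtree of each node $v$ in parallel. First truncate it by Lemma A.1. Drawing each new leaf with $n$ coins costs at most $n|\Sigma|2^{-n}$ in total variation overall.

Next apply Lemma A.4 with $K=4C+1$, and then apply Lemma A.5 repeatedly. Each application replaces the error bound $\delta$ by at most $\max(\delta^{D/4},2n2^{-s})$. Since $D=\lfloor\lambda^{1/3}\rfloor$ and $s=\lambda^{C+2}$, a constant number of applications reaches $2n2^{-s}$. By a union bound, all nodes receive their correct values except with probability at most $4n^22^{-s}$.

The circuit now checks that the computed values agree with the input at each leaf, and with $g_v$ at each internal node of the original tree. If any check fails it returns "fail". Only the true values pass all checks, which gives soundness.

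We remove the coins as in Adleman (1978). Call an input *good* if the circuit succeeds on it for at least half of the coin strings. There are $2^{O(n)}$ inputs, counting all models and leaf values. So some list of $O(n)$ coin strings contains a successful string for every good input. Run these copies in parallel and return any verified answer. By Markov's inequality, for each model of fragility at most $B$, the input is not good with probability at most $8n^22^{-s}\le2^{-\lambda^C}$. ∎

### A.3 Proofs for Boolean expressions

*Proof of Proposition 4.1.* Fix one of the 16 assignments of the variables, and take $\Sigma=\{0,1\}^2$. The first coordinate holds a truth value and the second names a connective. For each internal node $v$ of the template, add a leaf holding its random connective. Also add an auxiliary node that pairs this connective with the truth value of the left operand. The operation at $v$ combines this pair with the right operand, and applies the negation of $v$ if it has one. This is a tree model.

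Let $u\preceq v$ be template nodes at distance $\ell$ in the template. Then $u$ is pivotal for $v$ exactly when each side operand along the path is neutral for its connective: true for $\wedge$, false for $\vee$. The $\ell$ connectives on the path are fair and independent of the side operands, so $\theta(u,v)=2^{-\ell}$.

The two nodes added for $u$ are pivotal for $v$ only if $u$ is. The pivotal nodes for an auxiliary node are itself, its connective leaf, and nodes pivotal for its left operand. Hence
$$B\le2+3\sum_{\ell\ge0}\min(1,n2^{-\ell})=O(\log n).$$

Let $\tau_v=2\,\mathbb P[v\text{ is true}]-1$. For bits $\alpha,\gamma$ we have $(\alpha\wedge\gamma)+(\alpha\vee\gamma)=\alpha+\gamma$. So a node with operands $a,c$ satisfies $\tau_v=\pm(\tau_a+\tau_c)/2$, with the minus sign if it is negated. Thus $\tau_v$ is a sum of terms $\pm2^{-\operatorname{dist}(u,v)}$ over the atoms $u$ under $v$. Each sign is determined by the atom and the parity of the negations on its path.

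By (F1), a circuit computes all the laws, and they take $n^{O(1)}$ bits. Apply Theorem 3.1 with a larger exponent, and take a union bound over the assignments. ∎

*Proof of Theorem 4.2.* We cut the expression into small pieces, as in the self-reduction of Allender and Koucký (2010). Let $b=\lceil\kappa\log n\rceil$ for a small constant $\kappa>0$. Let $q$ be the least multiple of $b$ that is at least $(A+2)\log n$.

Replace every subexpression at depth $q$ by `false`. Make these replacements one at a time. For a fixed assignment, each replaced node is pivotal with probability $2^{-q}$. So the truth table changes with probability at most $16n2^{-q}\le16n^{-A-1}$. The decoder evaluates the truncated expression. Each of its layers writes to fresh coordinates of the residual stream.

**Gates and counts.** For integers $z,t$ we have $\mathbf 1\{z\ge t\}=\mathrm{ReLU}(z-t+1)-\mathrm{ReLU}(z-t)$. So feed-forward layers simulate threshold circuits.

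At position $i$, uniform attention returns $z/i$ for any prefix count $z$. Applied to the indicator of `<start>`, it returns $1/i$. The quantity $z/i-(t-\frac12)/i$ has absolute value $\Omega(1/n)$, and two ReLUs of slope $O(n)$ turn its sign into the bit $\mathbf 1\{z\ge t\}$.

**Addresses.** Each token of the expression belongs to one node. Let $\Delta$ be the number of unmatched opening parentheses up to and including the token. Its node has depth $\Delta-1$ if the token is an opening parenthesis or a connective, and depth $\Delta$ otherwise.

For $j$ below this depth, count the connectives of depth $j$ seen so far, minus the closing parentheses of depth $j$ seen so far. The result is 1 if the path from the root to the node turns right at depth $j$, and 0 if it turns left. So constantly many blocks give each token of depth less than $q$ a code in $\{\pm1\}^{2q}$ that identifies its node by depth and path.

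**Lookup.** One head can fetch a specified token of a specified node: its negation, its connective or atom, or its last token. Tokens of the requested kind use their code as key, and all other tokens use the zero key. The query is the requested code.

A match scores $2q$, and every other expression token scores at most $2q-2$. An extra coordinate gives `<start>` the score $2q-1$, and its value is zero, meaning "absent". Scaling the scores by a suitable multiple of $\log n$ brings the output within $1/4$ of the requested bits. A feed-forward layer then rounds it.

**Evaluation.** For $j=q/b-1,\dots,0$ in turn, consider the last token of each node $v$ of depth $jb$. Using $O(2^b)$ heads, it fetches the symbols and negations of all nodes at distance less than $b$ below $v$. It also fetches the truth tables stored at the last tokens of the nodes at distance $b$, using `false` at depth $q$. The causal mask allows all these lookups.

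For each assignment, the fetched data form a variable-free expression with $O(2^b)$ tokens. Feed-forward layers evaluate it with the circuit of Proposition 4.1 for $C=2$, and store the truth table of $v$.

The true boundary values of a piece depend only on connectives outside that piece. Conditionally on them, the piece is a fair filling of a template, so its circuit fails with probability at most $2^{-b^2}$. If no circuit fails on its true boundary values, then by induction every stored table is correct. The total error is therefore at most
$$16n2^{-b^2}+16n^{-A-1}\le n^{-A}$$
for large $n$. The finitely many smaller $n$ are handled by tables.

**Output.** Uniform attention detects the positions at or after `=`, and these positions use zero keys. Each fetches the table of the root and counts the positions since `=`, a number bounded by a constant. A fixed table then gives the next token.

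The decoder has $O(q/b)=O(1)$ blocks and $(2^bq)^{O(1)}$ parameters, which is $O(n^\varepsilon)$ for small enough $\kappa$. All weights are polynomially bounded, and each attention output is converted to bits with an inverse-polynomial margin. So $O(\log n)$ bits of precision suffice. ∎

*Proof of Theorem 4.3.* Templates are closed under negation once double negations are cancelled. The template $\neg(\neg\varphi\,\square\,\neg\psi)$ acts as $\wedge$ with probability $1-\rho$. So connectives of both biases $(1\pm c)/2$ are available, where $c=|2\rho-1|>0$.

Join two independently filled templates, true with probabilities $\alpha$ and $\gamma$, by the connective that favors $\wedge$. The result is true with probability
$$F(\alpha,\gamma)=\tfrac{1-c}2(\alpha+\gamma)+c\,\alpha\gamma .$$
Joining two copies of one template, with either bias, realizes the maps $f_\pm(\alpha)=\alpha\pm c\,\alpha(1-\alpha)$.

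The map $R=f_+\circ f_-$ fixes 0 and 1, and has derivative $1-c^2<1$ at both points. So for some $\eta_0>0$, its iterates converge uniformly to 0 on $[0,\eta_0]$ and to 1 on $[1-\eta_0,1]$.

The map $f_-$ fixes 1, and its iterates tend to 0 on $[0,1)$. So for some $k$, the function $G=f_-^k\circ F$ is within $\eta_0/2$ of conjunction on $\{0,1\}^2$. By continuity there is $\eta\in(0,1/20]$ such that, whenever both inputs are within $\eta$ of bits, $G$ is within $\eta_0$ of the conjunction of those bits. For a large enough $k'$, the function $R^{k'}\circ G$ is then within $\eta$ of that conjunction. It is realized by a template of constant depth, applied to independently filled copies of its two arguments.

Now take a function in NC¹ on $m$ bits, written as a formula over $\{\wedge,\neg\}$ of depth $O(\log m)$. Replace each conjunction by this gadget, and write the input bits as atoms. The resulting template has depth $O(\log m)$, and hence polynomial size. By induction, its $\rho$-filling has the value of the original formula with probability at least $1-\eta$.

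On every input, the assumed circuit therefore returns the value of the function with probability at least $2/3-1/20>0.6$ over the filling. A majority over $O(m)$ independent fillings errs with probability less than $2^{-m}$. The fillings do not depend on the input, so one fixed choice of them works for all $2^m$ inputs. This places the function in TC⁰. The inclusion TC⁰ ⊆ NC¹ is standard. ∎
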